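# Optimal residual rates of parallel linear iterations for uniformly continuous pseudocontractions in Banach spaces

Claude

*Autonomous unpublished manuscript*

Let $K$ be a nonempty closed convex set of diameter at most $1$ in a real Banach space $E$, and let $T:K\to K$ be a pseudocontraction with a concave modulus of continuity $\phi$, normalized by $\phi(1)=1$. Put

$$\Phi(n)=\inf_{0<\rho\le1}\Big\{\phi(\rho)+\int_\rho^1\phi(t/n)\,\frac{dt}{t}\Big\}.$$

We construct an explicit iteration with $\|z_n-Tz_n\|\le C\Phi(n)$. It is not given $\phi$, and its $n$th step makes $O(\log^2n)$ simultaneous evaluations of $T$. If $E$ is reflexive with a uniformly Gâteaux differentiable norm, and the nonempty closed convex subsets of $K$ have the fixed point property for nonexpansive maps, the same sequence converges strongly to the fixed point selected by a variational inequality. Conversely, for each $\phi$ there is one such pseudocontraction of a ball in $\ell^\infty$ on which every iteration that starts at $0$ and forms only linear combinations has residual at least $c\Phi(n)$ after $n$ steps, however many simultaneous evaluations it makes. The constants $C,c>0$ are absolute.

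## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $E$. A map $T:K\to K$ is a *pseudocontraction* if $A=I-T$ satisfies

$$\|x-y\|\le\|x-y+\lambda(Ax-Ay)\|,\qquad x,y\in K,\ \lambda>0. \tag{1.1}$$

By Kato's lemma [11], this is equivalent to $\langle Tx-Ty,j(x-y)\rangle\le\|x-y\|^2$ for some value $j(x-y)$ of the normalized duality mapping. We write $F(T)$ for the fixed point set and call $\|x-Tx\|$ the *residual* at $x$.

Explicit anchored iterations for pseudocontractions in Hilbert space go back to Bruck [3] and Schu [19]. Chidume and Zegeye [5] showed that the residuals of such an iteration tend to zero in every Banach space when $T$ is Lipschitz and has a fixed point. Udomene [21] combined Schu's process with the viscosity method of Moudafi [15] and Xu [22], aiming at uniformly continuous maps. For one admissible choice of parameters his result reads as follows.

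**Theorem 1.1** [21, Theorems 3.1 and 3.2]. *Let $K$ be bounded and let $f:K\to K$ be a contraction. Let $T:K\to K$ be a pseudocontraction with $\|Tx-Ty\|\le\phi(\|x-y\|)$, where $\phi(t)/t$ is bounded on $(0,1)$. If*

$$z_{n+1}=\mu_n\big(\alpha_nTz_n+(1-\alpha_n)z_n\big)+(1-\mu_n)f(z_n), \tag{1.2}$$

*with $z_1\in K$, $\alpha_n=(n+1)^{-1/3}$ and $\mu_n=1-(n+1)^{-1/2}$, then $\|z_n-Tz_n\|\to0$. Suppose also that*

(H) *$E$ is reflexive, its norm is uniformly Gâteaux differentiable, and each nonempty closed convex subset of $K$ has the fixed point property for nonexpansive maps.*

*Then $\{z_n\}$ converges strongly to the unique $p\in F(T)$ such that*

$$\langle p-f(p),j(p-x)\rangle\le0,\qquad x\in F(T). \tag{1.3}$$

Since $K$ is convex, the condition on $\phi(t)/t$ makes $T$ Lipschitz. This leaves the question of what an explicit iteration can achieve for a general modulus $\phi$. For nonexpansive maps there is the following estimate for Halpern's iteration [10].

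**Theorem 1.2** (Sabach and Shtern [18]; see also [2, 6]). *If $K$ is bounded, $T:K\to K$ is nonexpansive, $z_0\in K$ and $z_n=\frac2{n+2}z_0+\frac n{n+2}Tz_{n-1}$, then $\|z_n-Tz_n\|\le4\operatorname{diam}(K)/(n+1)$.*

The order $1/n$ is optimal among general Mann iterations [6]. For Lipschitz monotone operators in Hilbert space, Diakonikolas [8] obtained this order up to a logarithm, which Yoon and Ryu [23] removed. For Lipschitz pseudocontractions in general Banach spaces, Körnlein and Kohlenbach [12] obtained polynomial rates for the process of [5].

We determine the optimal order for every modulus, over all Banach spaces, in the following model. One *step* evaluates $T$ at finitely many available points, after which new points of $K$ may be formed by affine combinations. The points obtainable from $z_0$ in $n$ steps lie in the set $K_n$ given by

$$K_0=\{z_0\},\qquad K_{n+1}=K\cap\operatorname{aff}\big(K_n\cup T(K_n)\big). \tag{1.4}$$

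We call a process *linear* if $z_n\in K_n$ for all $n$. Its coefficients may depend on $T$ and on the norm in any way. The model covers the iterations of Mann, Ishikawa, Halpern, Bruck and Schu, with anchor $z_0$ where one is needed, and their inertial and adaptive variants.

Normalize $\operatorname{diam}K\le1$, and take $\phi$ concave with $\phi(1)=1$. We prove that the worst-case value of $\inf_{x\in K_n}\|x-Tx\|$ is, up to absolute constants,

$$\Phi(n)=\inf_{0<\rho\le1}\Big\{\phi(\rho)+\int_\rho^1\phi(t/n)\,\frac{dt}{t}\Big\}. \tag{1.5}$$

A single iteration attains this order for all $\phi$, with $O(\log^2 n)$ simultaneous evaluations in step $n$. Under (H) it also converges strongly to the solution of (1.3). Three cases are the following.

| Modulus near $0$ | Order of $\Phi(n)$ |
|---|---|
| $Lt$, $L\ge1$ | $\min\{1,L/n\}$ |
| $t^\nu$, $0<\nu<1$ | $n^{-\nu}$ |
| $(\log(1/t))^{-a}$, $a>0$ | $(\log n)^{-a^2/(a+1)}$ |

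The first two rows suggest the rate $\phi(1/n)$. In fact that rate fails for linear iterations whenever $\phi$ is not dominated by a Hölder modulus (Corollary 3.5). Obstructions at many different scales can add up, although continuity permits only a small one at each scale.

Several ingredients are borrowed. The upper bound uses recursive regularization, due to Allen-Zhu [1] in convex optimization and applied to minimax problems by Chen and Luo [4]. It also uses Picard iteration on a sliding window, a device from parallel integration (see, e.g., [20]). Adaptation to an unknown modulus is in the spirit of Nesterov [17]. The lower bound uses amplified shifts of the kind familiar from the minimal displacement problem [9], chains of subspaces as in [16], and McShane's extension formula [13]. Its main steps are a norm in which the obstructions add (Proposition 2.4) and a lifting that makes the resulting operator exactly accretive without helping a linear iteration (Lemma 2.5).

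## 2. Preliminaries

From now on $\operatorname{diam}K\le1$. Any bounded $K$ reduces to this case by rescaling the norm.

A *modulus* is a continuous, concave, nondecreasing function $\phi:[0,\infty)\to[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$. The map $T$ *has modulus* $\phi$ if $\|Tx-Ty\|\le\phi(\|x-y\|)$ on $K$.

Every uniformly continuous $T:K\to K$ has a modulus. Indeed, for each $\epsilon>0$ there is $L_\epsilon\ge1$ with $\|Tx-Ty\|\le\epsilon+L_\epsilon\|x-y\|$, and we may take $\phi(t)=\min\{1,\inf_\epsilon(\epsilon+L_\epsilon t)\}$.

By concavity, $\phi(t)/t$ is nonincreasing. Hence

$$\phi(\lambda t)\le\lambda\phi(t)\quad(\lambda\ge1),\qquad t\le\phi(t)\quad(0\le t\le1). \tag{2.1}$$

In particular $\|Ax-Ay\|\le2\phi(\|x-y\|)$ on $K$. The sequence $\Phi(n)$ is nonincreasing and tends to $0$. Moreover,

$$\frac1n\le\phi(1/n)\le\Phi(n)\le\min\Big\{1,\int_0^{1/n}\frac{\phi(t)}t\,dt\Big\},\qquad \Phi(N)\le\frac nN\Phi(n)\quad(N\le n). \tag{2.2}$$

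For the lower bound on $\Phi(n)$, use $\phi(\rho)\ge\rho\,\phi(1/n)$ and $\phi(t/n)\ge t\phi(1/n)$. For the upper bound, take $\rho=1$ or let $\rho\to0$. The last inequality follows from (2.1).

We use the following known facts. Part (i) rests on Deimling [7], and part (ii) for constant $f$ is due to Morales and Jung [14].

**Lemma 2.1** [21, Lemmas 2.3 and 2.5]. *Let $T:K\to K$ be a continuous pseudocontraction and $f:K\to K$ a contraction.*

(i) *For each $t\in[0,1)$ there is a unique $x(t)\in K$ with $x(t)=tTx(t)+(1-t)f(x(t))$.*

(ii) *Under* (H), *$x(t)$ converges strongly to the solution of (1.3) as $t\to1^-$.*

A *regularization* of $A$ is an operator $Hx=Ax+\Theta(x-v)$, where $\Theta\ge0$ and $v\in K$. For $\theta>0$ and $u\in K$, let $H+\theta(I-u)$ denote the operator $x\mapsto Hx+\theta(x-u)$. It is again a regularization, because $K$ is convex.

**Lemma 2.2.** *Let $T:K\to K$ be a continuous pseudocontraction and $H=A+\Theta(I-v)$ a regularization. Then*

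$$(1+\lambda\Theta)\|x-y\|\le\|x-y+\lambda(Hx-Hy)\|,\qquad x,y\in K,\ \lambda>0. \tag{2.3}$$

*For $\theta>0$ and $u\in K$, the operator $H+\theta(I-u)$ has a unique zero $Z(H,\theta,u)\in K$. The map $u\mapsto Z(H,\theta,u)$ is nonexpansive and fixes every zero of $H$.*

*Proof.* Inequality (2.3) is (1.1) with $\lambda/(1+\lambda\Theta)$ in place of $\lambda$. The zero exists by Lemma 2.1(i), with constant $f$ and $t=1/(1+\Theta+\theta)$. It is characterized by $x+\theta^{-1}Hx=u$, so (2.3) gives the other assertions. □

We next describe a procedure for approximating $Z(H,\theta,u)$, which we call a *stage*. Its input is a regularization $H$, a point $u\in K$, an integer $N\ge1$, a number $r\in(0,1]$, and a rule $\eta\mapsto\theta(\eta)>0$. Put $s=r/N$.

For all integers $d$ with $0\le d\le\log_2(1/s)$, run the following trials simultaneously. Set

$$\eta=2^{-d},\qquad\theta=\theta(\eta),\qquad h=\frac s{4\eta},$$

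and write $H+\theta(I-u)=A+\Theta(I-v)$. For $a=(a_1,\dots,a_N)\in K^N$ define points of $K$ by

$$y_0(a)=u,\qquad y_i(a)=\frac{y_{i-1}(a)+ha_i+h\Theta v}{1+h+h\Theta}. \tag{2.4}$$

No evaluation of $T$ is needed in (2.4). Starting from $a^0=(u,\dots,u)$, define, for $k=1,\dots,N+d$ and $1\le i\le N$,

$$a_i^k=\begin{cases}Ty_i(a^{k-1}),&k-d\le i\le k,\\ a_i^{k-1},&\text{otherwise.}\end{cases} \tag{2.5}$$

The trial *succeeds* if the final vector $a=a^{N+d}$ satisfies

$$\|a_i-Ty_i(a)\|\le\eta,\qquad1\le i\le N. \tag{2.6}$$

The trial with $\eta=1$ always succeeds. The stage selects the successful trial with the smallest $\eta$, and returns its $\theta$ and the point $u'=y_N(a)$.

Neither $a_i$ nor $y_i$ changes after step $i+d$, so the $i$th inequality in (2.6) can be tested in step $i+d+1$. A stage therefore takes at most $N+\log_2(1/s)+1$ steps, with at most $(\log_2(1/s)+2)^2$ evaluations in each.

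**Lemma 2.3.** *Let $T:K\to K$ be a pseudocontraction with modulus $\phi$. The selected trial satisfies $\eta\le2\phi(r/N)$. With $x=Z(H,\theta,u)$, it also satisfies*

$$\|u'-x\|\le\frac\eta\theta\Big(1+\frac{4\|u-x\|}r\Big). \tag{2.7}$$

*Proof.* We first show that every trial with $\eta\ge\phi(s)$ succeeds. Put $e_i^k=\|a_i^k-Ty_i(a^k)\|$. We claim that

$$e_i^k\le2^{i-k}\qquad\text{whenever } i\ge k-d. \tag{2.8}$$

For $i\ge k$, and so for $k=0$, this holds because $\operatorname{diam}K\le1$. Assume the claim for $k-1$ and let $k-d\le i\le k$. By (2.4) and (2.5),

$$\|y_i(a^k)-y_i(a^{k-1})\|\le h\sum_{l=\max(1,k-d)}^ie_l^{k-1}\le4h\,2^{i-k}=2^{i-k+d}s.$$

Since $a_i^k=Ty_i(a^{k-1})$, we obtain from (2.1) that

$$e_i^k\le\phi(2^{i-k+d}s)\le2^{i-k+d}\phi(s)\le2^{i-k}.$$

This proves (2.8), and taking $k=i+d$ gives (2.6). As $s\le\phi(s)\le1$, one of the trials has $\phi(s)\le\eta<2\phi(s)$. The first assertion follows.

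For the selected trial put $H'=H+\theta(I-u)$ and $y_i=y_i(a)$. Equation (2.4) says that

$$y_i+hH'y_i=y_{i-1}+h(a_i-Ty_i).$$

Since $H'x=0$ and $\Theta\ge\theta$, inequalities (2.3) and (2.6) give

$$(1+h\theta)\|y_i-x\|\le\|y_{i-1}-x\|+h\eta.$$

Consequently

$$\|y_N-x\|\le(1+h\theta)^{-N}\|u-x\|+\frac\eta\theta\le\frac{\|u-x\|}{Nh\theta}+\frac\eta\theta.$$

This is (2.7), because $Nh=r/(4\eta)$. □

The next two results prepare the lower bound. The first constructs an operator whose residual is a sum over many scales, while its failure of accretivity is only that of a single scale.

**Proposition 2.4.** *Let $\phi$ be a modulus and $n\ge1$. There exist*

- *a number $S\in(0,1]$ with $\Phi(n)\le160S$,*
- *a finite-dimensional space $X$ with norm $\|\xi\|=\max_{\gamma\in\Gamma}\gamma(\xi)$, where $\Gamma=-\Gamma$ is a finite set of linear functionals,*
- *subspaces $\{0\}=X_0\subset\dots\subset X_n$ of $X$ and a Lipschitz map $B:X\to X$,*

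*with the following properties.*

(i) *$\|B\xi\|\le S$ for all $\xi$, and $B(X_t)\subset X_{t+1}$ for $0\le t<n$.*

(ii) *$\|B\xi+24S\xi\|\ge S/4$ for all $\xi\in X_n$.*

(iii) *For all $\xi,\zeta\in X$ and $\gamma\in\Gamma$,*

$$\gamma\big(B(\xi+\zeta)-B\xi\big)\ge-48\,\phi\Big(\frac{\|\zeta\|}n+\|\zeta\|-\gamma(\zeta)\Big). \tag{2.9}$$

*Proof. The scales.* For $k\ge1$ put $\rho_k=8^{-k-1}$ and $\epsilon_k=\phi(\rho_k/n)$. Let $m$ be the largest integer for which

$$S:=\epsilon_1+\dots+\epsilon_m\le\phi(\rho_m). \tag{2.10}$$

It exists, since the inequality holds for $m=1$ and fails for large $m$. By maximality, $\phi(\rho_{m+1})<S+\epsilon_{m+1}\le2S$. Taking $\rho=\rho_{m+1}$ in (1.5) gives

$$\Phi(n)\le2S+(\log8)\big(\phi(1/n)+\phi(1/(8n))+S\big)\le(2+73\log8)S\le160S.$$

*The norm.* Let $X=(\mathbb R^{n+1})^m$, with elements $\xi=(\xi_1,\dots,\xi_m)$. Let $X_t$ consist of those $\xi$ with $\xi_{k,i}=0$ for all $k$ and all $i>t$.

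For a nonempty set $P\subset\{1,\dots,m\}$ and $k\in P$, let $k^+$ be the next element of $P$, with $k^+=\infty$ if there is none. Put

$$\omega_k^P=1-2^{k-k^+}\in[1/2,1].$$

Let $\Gamma$ consist of all functionals

$$\gamma(\xi)=\sum_{k\in P}\omega_k^P\sigma_k\,\xi_{k,i_k},\qquad\sigma_k\in\{-1,1\},\quad1\le i_k\le n+1. \tag{2.11}$$

The resulting norm satisfies

$$\|\xi\|=\max_P\sum_{k\in P}\omega_k^P\|\xi_k\|_\infty,\qquad\frac12\sum_k\|\xi_k\|_\infty\le\|\xi\|\le\sum_k\|\xi_k\|_\infty. \tag{2.12}$$

*The map.* Put $\chi(t)=\max\{-1,\min\{1,t\}\}$. Define $b:\mathbb R^{n+1}\to\mathbb R^{n+1}$ and $B:X\to X$ by

$$b(y)_1=\chi(y_1-2),\qquad b(y)_i=\chi\big(y_i-2\chi(y_{i-1})\big)\quad(i\ge2),\qquad(B\xi)_k=\epsilon_k\,b(\xi_k/\rho_k).$$

The map $b$ is $3$-Lipschitz in the maximum norm. Also, for $\sigma=\pm1$,

$$\sigma(y_i'-y_i)\ge4\quad\Longrightarrow\quad\sigma\big(b(y')_i-b(y)_i\big)\ge0. \tag{2.13}$$

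Property (i) follows directly from the definition and (2.12).

*Proof of* (ii). Suppose $y_{n+1}=0$, and let $i$ be the first index with $y_i\le1$. Then $b(y)_i=-1$. So for $\xi\in X_n$, the $k$th block of $B\xi+24S\xi$ has a coordinate that is at most $-\epsilon_k+24S\rho_k$. Since $\sum_k\rho_k\le1/56$, we get

$$\|B\xi+24S\xi\|\ge\tfrac12\big(S-\tfrac{24}{56}S\big)\ge S/4.$$

*Proof of* (iii). Let $\zeta\ne0$, write $\gamma$ as in (2.11), and put $s=\|\zeta\|-\gamma(\zeta)\ge0$. If $s\ge\rho_m$, then (i) and (2.10) show that the left side of (2.9) is at least $-2S\ge-2\phi(s)$. We may therefore assume $s<\rho_m$.

Call $k\in P$ *bad* if $\sigma_k\zeta_{k,i_k}<4\rho_k$. By (2.13), every other index contributes a nonnegative amount to the left side of (2.9). We may thus suppose that there is a bad index, and we let $q$ be the largest one. Put

$$a_k=\|\zeta_k\|_\infty,\qquad\beta_k=a_k/\rho_k,\qquad Q=\{k\in P:k\le q\}.$$

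The Lipschitz bound for $b$ gives

$$\gamma\big(B(\xi+\zeta)-B\xi\big)\ge-3\sum_{k\in Q}\epsilon_k\beta_k. \tag{2.14}$$

We show that $\sum_{k\in Q}\beta_k$ is bounded independently of $m$. First,

$$s\ge\sum_{k\in P}\omega^P_k\,(a_k-\sigma_k\zeta_{k,i_k})\ge\tfrac12(a_q-4\rho_q),$$

so $\beta_q\le6$.

Next let $k\in Q\setminus\{q\}$ and $l=k^+$. The weighted sum $\sum_{j\in P}\omega_j^Pa_j$ is at least $\gamma(\zeta)=\|\zeta\|-s$. Hence deleting $l$ from $P$ can increase it by at most $s$. This deletion removes a term of size at most $a_l$, raises the weight of $a_k$ by

$$2^{k-l}-2^{k-l^+}\ge2^{k-l-1},$$

and changes no other weight. Therefore $2^{k-l-1}a_k\le a_l+s$, which gives

$$\beta_k\le2\cdot4^{k-l}\Big(\beta_l+\frac s{\rho_l}\Big)\le\frac12\Big(\beta_l+\frac s{\rho_l}\Big).$$

Sum over $k\in Q\setminus\{q\}$ and use $\sum_{l\le m}s/\rho_l\le8/7$. We find

$$\sum_{k\in Q}\beta_k\le6+\frac12\sum_{k\in Q}\beta_k+\frac47,\qquad\text{so}\qquad\sum_{k\in Q}\beta_k\le14.$$

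Finally, (2.1) gives $\epsilon_k\le(1+\rho_k/\|\zeta\|)\,\phi(\|\zeta\|/n)$. By (2.12),

$$\sum_{k\in Q}\epsilon_k\beta_k\le\Big(14+\frac{\sum_ka_k}{\|\zeta\|}\Big)\phi(\|\zeta\|/n)\le16\,\phi(\|\zeta\|/n).$$

Together with (2.14), this proves (2.9). □

Without the term $\|\zeta\|/n$, inequality (2.9) would make $B$ accretive. We absorb that term by using a sequence of copies of $X$ with slowly decreasing norms.

**Lemma 2.5.** *Let $\phi$, $n$ and $S$ be as in Proposition 2.4. There exist $D\in\mathbb N$, $L>0$, a map $G:\mathbb R^D\to\mathbb R^D$ and subspaces $\{0\}=V_0\subset\dots\subset V_n$ of $\mathbb R^D$ with the following properties.*

(i) *$\|Gx\|_\infty\le3S$ for all $x$, and $G(V_t)\subset V_{t+1}$ for $0\le t<n$.*

(ii) *$\|Gx+24Sx\|_\infty\ge S/4$ for all $x\in V_n$.*

(iii) *For each coordinate $g$ and all $x,y$, with $\delta_g(x,y)=\|y-x\|_\infty-(y_g-x_g)$,*

$$G_g(x)-G_g(y)\le\min\{144\,\phi(\delta_g(x,y)),\,L\delta_g(x,y)\}. \tag{2.15}$$

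*Proof.* Index the coordinates of $\mathbb R^D$ by $\Gamma\times\{0,\dots,n+1\}$, and put

$$\lambda_l=1+\frac{n+1-l}n\in[1,3].$$

Say that $x$ *represents $\xi\in X$ at level $l$* if $x_{(\gamma,l)}=\lambda_l\gamma(\xi)$ for all $\gamma\in\Gamma$. Such a $\xi$ is unique. Let $V_t$ be the space of all $x$ that represent one and the same $\xi\in X_t$ at all levels $l\ge t$.

Let $\Lambda>0$ be a Lipschitz constant of $B$. Put $L=3n\Lambda$ and $\Omega(t)=\min\{144\phi(t),Lt\}$. The function $\Omega$ is nondecreasing and subadditive. Each $\delta_g$ is nonnegative and satisfies the triangle inequality, although it is not symmetric.

Set $G_g=0$ for the coordinates of level $0$. Now fix $g=(\gamma,l)$ with $l\ge1$. Let $W_l$ be the set of all $x$ that represent the same $\xi\in X$ at levels $l-1$ and $l$. On $W_l$ define $F_g(x)=\lambda_l\gamma(B\xi)$, so that $|F_g|\le3S$.

If $x,y\in W_l$ represent $\xi$ and $\xi+\zeta$, then

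$$\delta_g(x,y)\ge\lambda_{l-1}\|\zeta\|-\lambda_l\gamma(\zeta)\ge\frac{\|\zeta\|}n+\|\zeta\|-\gamma(\zeta).$$

By (2.9) and the Lipschitz bound on $B$, it follows that $F_g(x)-F_g(y)\le\Omega(\delta_g(x,y))$. Hence

$$\widetilde F_g(x)=\inf_{y\in W_l}\big\{F_g(y)+\Omega(\delta_g(x,y))\big\}$$

agrees with $F_g$ on $W_l$. By the triangle inequality and subadditivity, $\widetilde F_g(x)-\widetilde F_g(y)\le\Omega(\delta_g(x,y))$ on all of $\mathbb R^D$. Let $G_g$ be $\widetilde F_g$ truncated to $[-3S,3S]$. Truncation preserves both properties. This proves (iii) and the bound in (i).

If $x\in V_t$ represents $\xi\in X_t$ at all levels $l\ge t$, then $Gx$ represents $B\xi$ at all levels $l\ge t+1$. For $t<n$ this gives $Gx\in V_{t+1}$. For $t=n$, the vector $Gx+24Sx$ represents $B\xi+24S\xi$ at level $n+1$. So (ii) follows from Proposition 2.4(ii). □

## 3. Main results

Fix $z_0\in K$ and a contraction $f:K\to K$ with constant $\alpha\in[0,1)$. Put $w_0=z_0$ and $r_k=4^{-k}$. The iteration runs in *epochs* $\ell=0,1,2,\dots$. In epoch $\ell$, a *stage of order $k$*, for $0\le k\le\ell$, means a stage with

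$$N=2^{\ell-k},\qquad r=r_k,\qquad\theta(\eta)=40\eta/r_k.$$

Epoch $\ell$ has four parts.

1. Run a stage with $H=A$, $u=f(w_\ell)$, $N=2^\ell$, $r=1$ and $\theta(\eta)=\sqrt\eta$. Call the returned point $w_{\ell+1}$.

2. For $k=\ell,\ell-1,\dots,0$, run a stage of order $k$ with $H=A$ and $u=w_{\ell+1}$. Stop at the first $k$ for which $\|u'-w_{\ell+1}\|\le3r_k$, and call it $j$. This happens at $k=0$ at the latest. Put $u_j=w_{\ell+1}$, denote the output of this last stage by $\theta_j,u_{j+1}$, and set $H_j=A+\theta_j(I-u_j)$.

3. For $k=j+1,\dots,\ell$, run a stage of order $k$ with $H=H_{k-1}$ and $u=u_k$. Denote its output by $\theta_k,u_{k+1}$, and set $H_k=H_{k-1}+\theta_k(I-u_k)$.

4. In one further step evaluate $T$ at $u_j,\dots,u_\ell$. Let $q_\ell$ be one of these points with least residual.

Let $z_n$ be the last point $q_\ell$ produced within the first $n$ steps, and let $z_n=z_0$ if there is none yet. The process uses only evaluations of $T$ and $f$, convex combinations and comparisons of norms. If $f\equiv z_0$, then $z_n\in K_n$.

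**Theorem 3.1.** *Let $K$ be a nonempty closed convex subset of a real Banach space, with $\operatorname{diam}K\le1$. Let $T:K\to K$ be a uniformly continuous pseudocontraction. Step $n$ of the above iteration makes at most $4(1+\log_2n)^2$ simultaneous evaluations of $T$. For every modulus $\phi$ of $T$,*

$$\|z_n-Tz_n\|\le5\cdot10^4\,\Phi(n),\qquad n\ge1. \tag{3.1}$$

*Proof.* Fix an epoch $\ell$ and put $M=2^\ell$. For $j\le k\le\ell$ let $x_k$ be the zero of $H_k$. Lemma 2.3 gives

$$\theta_kr_k\le80\,\phi(2^{-k}/M),\qquad\|u_{k+1}-x_k\|\le\frac{r_k+4\|u_k-x_k\|}{40}. \tag{3.2}$$

We first prove that

$$\|u_k-x_k\|\le4r_k,\qquad j\le k\le\ell. \tag{3.3}$$

The stopping rule and (3.2) give

$$\|u_j-x_j\|\le3r_j+\frac{r_j}{40}+\frac{\|u_j-x_j\|}{10},$$

which implies (3.3) for $k=j$. Suppose that (3.3) holds for some $k<\ell$. Then $\|u_{k+1}-x_k\|\le r_k/2$ by (3.2). Since $x_{k+1}=Z(H_k,\theta_{k+1},u_{k+1})$ and $H_kx_k=0$, Lemma 2.2 yields

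$$\|x_{k+1}-x_k\|\le\|u_{k+1}-x_k\|\le r_k/2. \tag{3.4}$$

Thus $\|u_{k+1}-x_{k+1}\|\le r_k=4r_{k+1}$, which completes the induction.

From (3.3) and (3.4),

$$\|x_m-u_k\|\le4r_k+\tfrac12\sum_{i\ge k}r_i\le5r_k,\qquad j\le k\le m\le\ell. \tag{3.5}$$

The equation $H_mx_m=0$ reads $Ax_m=-\sum_{k=j}^m\theta_k(x_m-u_k)$. Hence

$$\|Au_m\|\le2\phi(4r_m)+5\sum_{k=j}^m\theta_kr_k\le8\phi(4^{-m})+400\sum_{k=j}^m\phi(2^{-k}/M).$$

By the choice of $q_\ell$,

$$\|Aq_\ell\|\le8\phi(4^{-m})+400\sum_{k=0}^m\phi(2^{-k}/M),\qquad0\le m\le\ell. \tag{3.6}$$

For $m<j$ this follows from the bound on $\|Au_j\|$ and the monotonicity of $\phi$.

Now let $0<\rho\le1$, and choose $m\ge0$ with $2^{-m-1}<\rho\le2^{-m}$. Since $\phi(t/M)/t$ is nonincreasing,

$$\sum_{k=0}^{m-1}\phi(2^{-k}/M)\le2\int_\rho^1\phi(t/M)\,\frac{dt}t. \tag{3.7}$$

If $m\le\ell$, the terms of (3.6) not covered by (3.7) add up to at most $408\phi(2^{-m})\le816\phi(\rho)$. If $m>\ell$, use (3.6) with $\ell$ in place of $m$. As $4^{-\ell}=2^{-\ell}/M$, its right side is then at most $408$ times the left side of (3.7). Taking the infimum over $\rho$, we conclude that

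$$\|Aq_\ell\|\le816\,\Phi(2^\ell). \tag{3.8}$$

It remains to count steps. Each order is used at most twice in epoch $\ell$, and every stage has $\log_2(1/s)\le2\ell$. So the epoch takes at most

$$(2^\ell+\ell+1)+2\sum_{k=0}^\ell(2^{\ell-k}+2\ell+1)+1\le14\cdot2^\ell$$

steps, with at most $4(\ell+1)^2$ evaluations in each. It also takes at least $2^\ell$ steps. Thus, if step $n$ lies in epoch $\ell$, then $2^\ell\le n$. This gives the bound on the number of evaluations.

For $n\ge28$ choose $\ell$ with $28\cdot2^\ell\le n<56\cdot2^\ell$. Epoch $\ell$ is complete by step $n$. By (3.8), the monotonicity of $\Phi$ and (2.2),

$$\|Az_n\|\le816\,\Phi(2^\ell)\le816\cdot56\,\Phi(n).$$

For $n<28$ we have $\|Az_n\|\le1\le28\Phi(n)$. □

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that the path $x(t)$ of Lemma 2.1 converges strongly to a point $p$ as $t\to1^-$. Then $p\in F(T)$ and $z_n\to p$ strongly. In particular, under* (H), *$\{z_n\}$ converges strongly to the unique solution of (1.3).*

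*Proof.* Since $\|x(t)-Tx(t)\|\le1-t$, we have $Tp=p$.

Let $\tau_\ell$ be the value of $\theta$ returned in part 1 of epoch $\ell$. By Lemma 2.3,

$$\tau_\ell\le\sqrt{2\phi(2^{-\ell})}\to0,\qquad\|w_{\ell+1}-Z(A,\tau_\ell,f(w_\ell))\|\le5\tau_\ell.$$

Put $t_\ell=1/(1+\tau_\ell)$. Then $x(t_\ell)=Z(A,\tau_\ell,f(x(t_\ell)))$, so Lemma 2.2 gives

$$\|w_{\ell+1}-x(t_\ell)\|\le5\tau_\ell+\alpha\|w_\ell-x(t_\ell)\|.$$

It follows that

$$\|w_{\ell+1}-p\|\le\alpha\|w_\ell-p\|+5\tau_\ell+2\|x(t_\ell)-p\|.$$

Taking upper limits shows that $w_\ell\to p$.

Fix $k$, and let $\ell\ge k$ be so large that $\|w_{\ell+1}-p\|\le r_k$. Suppose that part 2 of epoch $\ell$ reaches order $k$. By Lemma 2.2, the corresponding point $x=Z(A,\theta,w_{\ell+1})$ satisfies $\|w_{\ell+1}-x\|\le2r_k$. Then (2.7) gives

$$\|u'-w_{\ell+1}\|\le\tfrac9{40}r_k+2r_k\le3r_k,$$

and the search stops. So in all cases $j\ge k$.

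By (3.3) and (3.5), $\|q_\ell-w_{\ell+1}\|\le9r_j\le9r_k$. Since $k$ was arbitrary, $q_\ell\to p$, and hence $z_n\to p$. The last assertion follows from Lemma 2.1(ii). □

We now show that no linear iteration improves on (3.1) by more than a constant factor.

**Theorem 3.3.** *Let $\phi$ be a modulus. In both statements below, $K$ is the closed ball of radius $1/4$ about $z_0=0$, and $K_n$ is given by (1.4).*

(i) *For each $n\ge1$ there are a finite-dimensional space $E=\ell^p_D$, with $2\le p<\infty$, and a pseudocontraction $T:K\to K$ with modulus $\phi$ such that*

$$\|x-Tx\|\ge10^{-6}\,\Phi(n),\qquad x\in K_n. \tag{3.9}$$

(ii) *In $E=\ell^\infty$ there is a single pseudocontraction $T:K\to K$, with modulus $\phi$ and $F(T)\ne\emptyset$, for which (3.9) holds for every $n\ge1$.*

*Proof.* Fix $n$ and take $S,D,L,G,V_t$ from Lemma 2.5. Put

$$c=\frac1{576},\qquad\mu=1+24cS,\qquad Tx=\frac{x-cGx}\mu.$$

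Give $\mathbb R^D$ the $\ell^p$ norm, and write $\kappa=D^{1/p}$, so that $\|x\|_\infty\le\|x\|_p\le\kappa\|x\|_\infty$. For all sufficiently large $p$, and for $p=\infty$,

$$\kappa(1+12cS)\le\mu,\qquad1+cL(\kappa-1)\le\mu. \tag{3.10}$$

Fix any such $p$.

*$T$ maps $K$ into $K$.* For $x\in K$, Lemma 2.5(i) and (3.10) give

$$\|Tx\|_p\le\frac{\kappa(1/4+3cS)}{\mu}\le\frac14.$$

*$T$ is a pseudocontraction.* Let $R=I-G/L$. By (2.15), every coordinate of $Ry-Rx$ is at most $\|y-x\|_\infty$. Interchanging $x$ and $y$ shows that $R$ is nonexpansive in the maximum norm. It is therefore $\kappa$-Lipschitz in $\ell^p_D$. Since $G=L(I-R)$,

$$\langle Ty-Tx,j(y-x)\rangle\le\frac{1+cL(\kappa-1)}\mu\|y-x\|_p^2\le\|y-x\|_p^2.$$

*$T$ has modulus $\phi$.* We first note that

$$t-\delta+\tfrac14\phi(\delta)\le\phi(t),\qquad0\le\delta\le2t\le1. \tag{3.11}$$

Indeed, $\psi(t)=\phi(t)-t$ is concave and nonnegative on $[0,1]$, and $\psi(1)=0$. Hence

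$$\psi(t)\ge\frac{1-t}{1-\delta/2}\,\psi(\delta/2)\ge\tfrac12\psi(\delta/2)\ge\tfrac14\big(\phi(\delta)-\delta\big),$$

which implies (3.11).

Now let $x,y\in K$ and $t=\|y-x\|_\infty\le1/2$. With $\delta=\delta_g(x,y)\in[0,2t]$, inequalities (2.15) and (3.11) give

$$\mu(Ty-Tx)_g\le t-\delta+\tfrac14\phi(\delta)\le\phi(t).$$

Interchanging $x$ and $y$, we obtain $\|Ty-Tx\|_p\le\kappa\phi(t)/\mu\le\phi(\|y-x\|_p)$.

*The residual.* Lemma 2.5(i) gives $T(V_t)\subset V_{t+1}$ for $t<n$. By induction, $K_t\subset V_t$ for $t\le n$. For $x\in V_n$, Lemma 2.5(ii) gives

$$\|x-Tx\|_p\ge\frac c\mu\|Gx+24Sx\|_\infty\ge\frac S{2400}\ge10^{-6}\,\Phi(n).$$

Choosing a finite $p\ge2$ proves (i).

For (ii), let $T_n$ be the map constructed for $n$ with $p=\infty$. The $\ell^\infty$-sum of the corresponding finite-dimensional spaces is $\ell^\infty$, and its ball $K$ is the product of their balls. Define

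$$T(x^{(1)},x^{(2)},\dots)=(T_1x^{(1)},T_2x^{(2)},\dots).$$

Both (1.1) and the modulus bound pass to the supremum over components. Each $T_n$ has a fixed point by Brouwer's theorem, so $T$ has one as well. The induction above, applied to the $n$th component, proves (3.9) for each $n$. □

**Corollary 3.4.** *For a modulus $\phi$, let $\mathcal R_n(\phi)$ be the supremum of $\inf_{x\in K_n}\|x-Tx\|$ over all real Banach spaces, all closed convex sets $K$ of diameter at most $1$, all $z_0\in K$, and all pseudocontractions $T:K\to K$ with modulus $\phi$. Then*

$$10^{-6}\,\Phi(n)\le\mathcal R_n(\phi)\le5\cdot10^4\,\Phi(n),\qquad n\ge1.$$

*The same bounds hold if the supremum is restricted by hypothesis* (H).

*Proof.* Apply Theorem 3.1 with $f\equiv z_0$, and Theorem 3.3(i), whose examples satisfy (H). □

**Corollary 3.5.** *Let $\phi$ be a modulus.*

(i) *$\mathcal R_n(\phi)=O(\phi(1/n))$ if and only if $\phi$ satisfies Zygmund's condition*

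$$\int_0^s\frac{\phi(t)}t\,dt=O(\phi(s))\qquad(s\to0). \tag{3.12}$$

*In that case $\phi(t)=O(t^\nu)$ for some $\nu>0$.*

(ii) *If $\phi(t)\asymp(\log(e/t))^{-a}$ on $(0,1]$ for some $a>0$, then $\mathcal R_n(\phi)\asymp(\log n)^{-a^2/(a+1)}$ as $n\to\infty$.*

*Proof.* By Corollary 3.4 we may replace $\mathcal R_n(\phi)$ by $\Phi(n)$.

(i) Condition (3.12) is sufficient by (2.2). Conversely, suppose that $\Phi(n)<C\phi(1/n)$ for all $n$, and fix an integer $M\ge e^{2C}$. For each $n$ choose $\rho$ for which the expression in (1.5) is less than $C\phi(1/n)$. Then $\rho\le\phi(\rho)\le1/M$ for large $n$, and so

$$\phi\big(1/(Mn)\big)\log M\le\int_\rho^1\phi(t/n)\,\frac{dt}t\le C\phi(1/n).$$

Thus $\phi(1/(Mn))\le\frac12\phi(1/n)$ for all large $n$. Iterating gives $\phi(M^{-k}/n)\le2^{-k}\phi(1/n)$. Hence $\phi(t)=O(t^\nu)$ with $\nu=\log2/\log M$, and

$$\int_0^{1/n}\frac{\phi(t)}t\,dt\le2(\log M)\,\phi(1/n).$$

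By (2.1), this implies (3.12).

(ii) Put $\lambda=\log n$ and $\rho=e^{-y}$. The expression in (1.5) is comparable to

$$(1+y)^{-a}+\int_0^y(1+\lambda+u)^{-a}\,du.$$

For $y\le\lambda$ this is comparable to $(1+y)^{-a}+y\lambda^{-a}$. The minimum of the latter has order $\lambda^{-a^2/(a+1)}$, and this order is attained at $y=\lambda^{a/(a+1)}$. For $y>\lambda$ the integral alone is at least a constant multiple of $\lambda^{1-a}$, which is of larger order. □

**Remarks 3.6.** (A) If the evaluations are made one at a time, Theorem 3.1 gives residual $O\big(\Phi(\lceil N/\log^2N\rceil)\big)$ after $N$ evaluations. The lower bound $10^{-6}\Phi(N)$ still applies to linear iterations.

Suppose that $\phi(t)\le C\phi(t^2)$ on $[0,1]$, as is the case for logarithmic moduli. Then $\phi(t/n)\le C\phi(t/n^2)$ for $t\le1$, so $\Phi(n)\le C\Phi(n^2)$, and the two bounds have the same order. For these moduli $\Phi$ is therefore also the optimal rate with one evaluation per step. For Lipschitz and Hölder moduli our results determine the sequential rate only up to a power of $\log N$.

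(B) The lower bound concerns linear iterations, and this restriction matters for our examples. Take the finite-dimensional map of Theorem 3.3 with $p=\infty$. Put $h=1/(4n)$ and consider the coordinatewise process

$$x_0=0,\qquad x_{k+1}=x_k-h\operatorname{sign}(Ax_k),\quad0\le k<n,$$

which stays in $K$. If $A_g(x_k)>2\phi(h)$ and $k\ge1$, then $A_g(x_{k-1})>0$. Hence $\delta_g(x_k,x_{k-1})=0$, and (2.15) gives $A_g(x_{k-1})\ge A_g(x_k)$. So $A_g(x_n)>2\phi(h)$ would force $(x_n)_g=-1/4$ and $(Tx_n)_g<-1/4$, which is impossible. The same argument applies to the opposite sign, so $\|Ax_n\|_\infty\le2\phi(h)$.

Lattice operations can thus beat all linear iterations on these maps. We do not know whether $\Phi$ is also the optimal order for methods that may use arbitrary nonlinear operations tailored to each space.

## References

[1] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Advances in Neural Information Processing Systems **31** (2018).

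[2] M. Bravo, R. Cominetti, and J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996 (2026).

[3] R. E. Bruck Jr., *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, Journal of Mathematical Analysis and Applications **48** (1974), 114–126.

[4] L. Chen and L. Luo, *Near-optimal algorithms for making the gradient small in stochastic minimax optimization*, Journal of Machine Learning Research **25** (2024).

[5] C. E. Chidume and H. Zegeye, *Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps*, Proceedings of the American Mathematical Society **132** (2004), 831–840.

[6] J. P. Contreras and R. Cominetti, *Optimal error bounds for non-expansive fixed-point iterations in normed spaces*, Mathematical Programming **199** (2023), 343–374.

[7] K. Deimling, *Zeros of accretive operators*, Manuscripta Mathematica **13** (1974), 365–374.

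[8] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, Conference on Learning Theory (2020), arXiv:2002.08872.

[9] K. Goebel, *On the minimal displacement of points under Lipschitzian mappings*, Pacific Journal of Mathematics **45** (1973), 151–163.

[10] B. Halpern, *Fixed points of nonexpanding maps*, Bulletin of the American Mathematical Society **73** (1967), 957–961.

[11] T. Kato, *Nonlinear semigroups and evolution equations*, Journal of the Mathematical Society of Japan **19** (1967), 508–520.

[12] D. Körnlein and U. Kohlenbach, *Effective rates of convergence for Lipschitzian pseudocontractive mappings in general Banach spaces*, Nonlinear Analysis **74** (2011), 5253–5267.

[13] E. J. McShane, *Extension of range of functions*, Bulletin of the American Mathematical Society **40** (1934), 837–842.

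[14] C. H. Morales and J. S. Jung, *Convergence of paths for pseudo-contractive mappings in Banach spaces*, Proceedings of the American Mathematical Society **128** (2000), 3411–3419.

[15] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, Journal of Mathematical Analysis and Applications **241** (2000), 46–55.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] Yu. Nesterov, *Universal gradient methods for convex optimization problems*, Mathematical Programming **152** (2015), 381–404.

[18] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM Journal on Optimization **27** (2017), 640–660.

[19] J. Schu, *Approximating fixed points of Lipschitzian pseudocontractive mappings*, Houston Journal of Mathematics **19** (1993), 107–115.

[20] A. Shih, S. Belkhale, S. Ermon, D. Sadigh, and N. Anari, *Parallel sampling of diffusion models*, Advances in Neural Information Processing Systems **36** (2023).

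[21] A. Udomene, *Fixed point variational solutions for uniformly continuous pseudocontractions in Banach spaces*, Fixed Point Theory and Applications **2006** (2006), Article ID 69758, 1–12.

[22] H.-K. Xu, *Viscosity approximation methods for nonexpansive mappings*, Journal of Mathematical Analysis and Applications **298** (2004), 279–291.

[23] T. Yoon and E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, International Conference on Machine Learning (2021).
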